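# On the Price of Transitivity in Set-Based Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— The unary epsilon indicator measures the approximation error of a set, but only if the Pareto front is known. The binary epsilon indicator needs no such knowledge, but it induces cyclic preferences. This paper asks what error a transitive, problem-independent set preference relation can guarantee. On each finite problem with $n\ge2$ objectives, the most preferred populations of size $M$ are compared, in additive error, with the best set of $m$ solutions. Three results are proved: 1) for $M=m\ge2$, no relation guarantees any finite factor; 2) for $m\ge2^{n-1}$, no relation guarantees a factor below $n-2$, however large $M$ is; and 3) for every $\eta>0$, one relation guarantees the factor $n-2+\eta$ for all $m\ge2$ once $M$ is large enough. For fixed $n$ and $\eta$, a size $M=O(m)$ suffices with two objectives, and $M=O(m^2\log^{2n-3}m)$ otherwise. This relation refines Pareto dominance, and single exchanges always lead to one of its global optima.**

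***Index Terms*— Convergence, epsilon indicator, multiobjective optimization, Pareto set approximation, set preference relations.**

## I. Introduction

In the framework of Zitzler, Thiele, and Bader [12], a multiobjective optimizer is a hill climber on sets, guided by a preorder called a set preference relation. Suppose that the decision maker wants a small additive epsilon error [13]. The framework offers two ways to express this, and both have a defect. The unary epsilon indicator requires the unknown Pareto front as its reference set. The binary indicator requires no reference set, but a four-point example in [12] shows that its relation is not transitive. One may therefore ask how much accuracy is lost by insisting on a relation that is both transitive and independent of the problem.

Earlier studies analyze particular relations or algorithms. The approximation quality of hypervolume-optimal sets has been studied for two objectives, in the worst case over a class of fronts [1] and on specific fronts [5]. Hill climbing need not reach these sets unless the whole population can be exchanged at once [2].

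Laumanns and Zenklusen [8] give a convergent archiver whose error is bounded by the finest grid, in a fixed hierarchy, that the archive can cover. Their second archiver converges to the smallest possible error. It adapts a tolerance during the run, however, and so does not follow a fixed relation on sets. See [9] for a survey of archiving.

Small approximate Pareto sets are also computed in [3], [7], and [11], from explicit point sets or by calls to an optimization routine. For two objectives and a prescribed accuracy, the number of calls can be linear in the size of the smallest approximation [3]. For general $n$, the bounds depend on the accuracy and on the range of the objective values.

To our knowledge, the best guarantee over all set preference relations has not been considered. This paper shows that:

1) a population of size $m\ge2$ cannot compete with the best $m$ solutions within any factor;
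2) no population size gives a factor below $n-2$ when $m\ge2^{n-1}$; and
3) every factor above $n-2$ is attained by a 1-greedy refinement of Pareto dominance, with a population size that does not depend on the problem.

A larger population can thus almost remove the loss for up to three objectives, but in general not for four or more.

Section II formalizes the question, and Section III proves the lower bounds. Section IV constructs the matching relation. Two counting arguments are deferred to the Appendix.

## II. Competitive Set Preference Relations

### A. Basic Terms

All $n\ge2$ objectives are maximized, and solutions are identified with their objective vectors. A *problem* is a finite nonempty set $X\subset\mathbb R^n$, and $\Psi_M(X)$ consists of its nonempty subsets with at most $M$ elements.

A *set preference relation* is a preorder $\preccurlyeq$ on the finite nonempty subsets of $\mathbb R^n$. Here $A\preccurlyeq B$ means that $A$ is at least as good as $B$, and $\prec$ is the strict part. The relation may involve fixed reference points and other parameters, but it is the same for all $X$. A set $A\in\Psi_M(X)$ is *$M$-optimal* if no $B\in\Psi_M(X)$ satisfies $B\prec A$.

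We use two notions from [12]. The relation *refines Pareto dominance* if $A\prec B$ whenever every point of $B$ is weakly dominated by a point of $A$, but not conversely. It is *1-greedy* if, for all $X$ and $M$, every $M$-element subset of $X$ can be turned into an $M$-optimal set by single exchanges that never make it worse.

The additive epsilon indicator is written as

$$d(a,b)=\max_i\,(b_i-a_i),\qquad d(A,b)=\min_{a\in A}d(a,b),\qquad d(A,B)=\max_{b\in B}d(A,b).$$

It satisfies the triangle inequality. The smallest error attainable with $m$ solutions is

$$\epsilon_m(X)=\min_{A\in\Psi_m(X)}d(A,X)\ \ge 0.$$

*Definition 2.1:* A set preference relation is *$\rho$-competitive for $(m,M)$* if $d(A,X)\le\rho\,\epsilon_m(X)$ for every problem $X$ and every $M$-optimal set $A$ of $X$.

### B. Two Examples

The hypervolume relation is not competitive for any $\rho$, $m$, and $M$, even with two objectives. Take the origin as reference point. Let $X$ consist of $(\tau/4,M+2)$ and the points $(i\tau,M+1-i)$ for $1\le i\le M$. The first point has the smallest contribution, so the $M$-optimal set omits it and has error at least 2. However, $\epsilon_1(X)\le M\tau$, and $\tau>0$ is arbitrary.

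In contrast, the cyclic relation from [12] contains enough information for the factor 4, with $M=m$ and any $n$. For $A,B\in\Psi_m(X)$, write $A\to B$ if $d(A,B)\le d(B,A)$. This implies

$$d(A,X)\le d(B,A)+d(B,X)\le 2d(B,X).$$

Any two sets are comparable, so a set of largest out-degree reaches every other set in at most two steps. Its error is therefore at most $4\epsilon_m(X)$. The bounds below are thus a consequence of excluding cycles.

## III. Limits of Transitive Relations

Each proof in this section uses a finite universe of points. On its nonempty subsets, fix a linear order that extends $\prec$. Let $\operatorname{best}(X)$ be the best member of $\Psi_M(X)$ in this order; it is $M$-optimal. Only the acyclicity of $\prec$ is used.

### A. Populations of the Same Size

The first result amplifies the cycle in [12], in which one solution is repeatedly exchanged while another stays fixed.

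*Theorem 3.1:* For $n\ge2$ and $m\ge2$, no set preference relation is $\rho$-competitive for $(m,m)$ with finite $\rho$.

*Proof:* Further objectives can be kept constant, so let $n=2$. Choose $K>\max\{\rho+1,2\}$, put $\theta=1-1/K$, and choose an integer $L$ with $\theta^L\le1/K$. Define

$$b_i=(\theta^i,i)\quad(0\le i\le L),\qquad E=\{(-j,L+1+j):0\le j\le m-2\}.$$

Let $X_i=E\cup\{b_i,b_{i+1}\}$, where $b_{L+1}=b_0$. Put $\tau_i=\theta^i/K$ for $i<L$ and $\tau_L=1/K$.

The set $E\cup\{b_{i+1}\}$ has error at most $\tau_i$ on $X_i$. Indeed, $d(b_{i+1},b_i)=\tau_i$ for $i<L$, and $d(E,b_L)\le\tau_L$.

Omitting a point of $E$ causes an error of at least 1. Omitting $b_{i+1}$ causes an error of at least $\theta^{i+1}$ if $i<L$, and at least $1-\theta^L\ge\theta$ if $i=L$. All these values are at least $(K-1)\tau_i$.

Choose $i$ so that $E\cup\{b_i\}$ is the best of the $L+1$ sets of this form. Then $\operatorname{best}(X_i)\ne E\cup\{b_{i+1}\}$. It therefore omits a point of $E\cup\{b_{i+1}\}$, and its error exceeds $\rho\,\epsilon_m(X_i)$. ■

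### B. Populations of Arbitrary Size

For larger populations, we nest Condorcet cycles. Each level of nesting forces the relation to spend one more population member on an unhelpful point.

*Theorem 3.2:* Let $n\ge3$, $m\ge2^{n-1}$, and $M\ge1$. For every set preference relation, there is a problem $X$ with at most $M+2^{n-1}$ points and an $M$-optimal set $A$ such that

$$\epsilon_m(X)\le1\qquad\text{and}\qquad d(A,X)\ge n-2.$$

*Proof:* Let $r=n-1$ and index the first $r$ objectives by $\mathbb Z_r$. For a word $s\in\mathbb Z_r^M$ and $i\in\mathbb Z_r$, put

$$p_i(s)=n\sum_{t=1}^M\big((s_t+i)\bmod r\big)\,r^{M-t}.$$

Each $p_i$ is injective and smaller than $H=nr^M$. If $s'$ first differs from $s$ at position $t$, and $s'_t=s_t-1$ in $\mathbb Z_r$, then

$$p_i(s')\le p_i(s)-n\qquad\text{for all } i\ne -s_t. \tag{1}$$

For $F\subseteq\mathbb Z_r$, define a point $x(s,F)$ as follows. Its coordinate $i\in\mathbb Z_r$ is $H$ if $i\in F$ and $p_i(s)$ otherwise. Its last coordinate is $-|F|$. The point $e=x(s,\mathbb Z_r)$ does not depend on $s$.

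For a word $w$, let $U(w)$ consist of all $x(s,F)$ such that $s$ begins with $w$ and $F\ne\mathbb Z_r$. If $w$ is shorter than $M$, the sets $U(wa)$ with $a\in\mathbb Z_r$ partition $U(w)$.

We choose letters $s_1,\dots,s_M$ in turn. Write

$$G_t=U(s_1\cdots s_{t-1}(s_t-1)),\qquad B_t=\{e\}\cup G_1\cup\dots\cup G_t.$$

The choices will ensure that

$$|\operatorname{best}(B_t\cup Y)\cap Y|\le M-t\qquad\text{for all }Y\subseteq U(s_1\cdots s_t). \tag{2}$$

This is trivial for $t=0$. Suppose it holds for some $t<M$, and let $w=s_1\cdots s_t$. Choose $a$ so that $A^*=\operatorname{best}(B_t\cup U(wa))$ is as good as possible, and put $s_{t+1}=a+1$. Then $G_{t+1}=U(wa)$ and $A^*\subseteq B_{t+1}$.

Let $Y\subseteq U(ws_{t+1})$ and $A'=\operatorname{best}(B_{t+1}\cup Y)$. By (2), $A'$ has at most $M-t$ elements in $G_{t+1}\cup Y$. If it meets $G_{t+1}$, at most $M-t-1$ of them lie in $Y$. Otherwise, $A'\subseteq B_t\cup U(ws_{t+1})$, so $A'$ is not better than $A^*$. Since $A^*\subseteq B_{t+1}$, this gives $A'=A^*$, which is disjoint from $Y$. Hence (2) holds for $t+1$.

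Now let $s=s_1\cdots s_M$ and

$$A=\operatorname{best}(B_M\cup U(s)),\qquad O=U(s)\cup\{e\},\qquad X=A\cup O.$$

Then $|O|=2^{n-1}$ and $A=\operatorname{best}(X)$. By (2), $A\subseteq B_M$.

Consider any $y=x(s',F)\in G_t$. By (1), the point $o=x(s,F\cup\{-s_t\})\in O$ is at least as large as $y$ in the first $r$ coordinates. In the last coordinate, it is smaller by at most 1. Thus $d(O,X)\le1$.

Finally, let $z=x(s,\emptyset)\in X$. If $|F|\ge r-1$, the last coordinate gives $d(y,z)\ge n-2$. Otherwise, some $i$ lies outside $F\cup\{-s_t\}$, and (1) gives $d(y,z)\ge n$. Since also $d(e,z)=n-1$, we obtain $d(A,X)\ge n-2$. ■

## IV. Design of a Matching Relation

### A. Relations From Query Schemes

We describe the relation by a sequence of questions that are put to a set.

*Definition 4.1:* A *query* is a linear order on $\mathbb R^n$ in which each point ranks above all points it dominates. Its *answer* on a finite set is the highest ranked element. A *scheme* $S$ chooses each query as a function of the previous answers, and so produces an infinite *transcript* of answers on every finite nonempty set. It is *complete* if every transcript contains all nondominated points of its set.

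Put $A\preccurlyeq_S B$ if the two transcripts are equal, or if the answer of $A$ ranks higher at their first difference.

The same query is asked of both sets at the first difference, so this is well defined. A typical query is "maximize $\varphi(y)$ subject to $y\in U$," with $\varphi$ nondecreasing and $U$ upward closed. It ranks points by membership in $U$, then by $\varphi$, and then lexicographically.

By the *steady-state algorithm* we mean the following iteration. Add a uniformly random point of $X$ to the population. If the size then exceeds $M$, delete a point whose removal leaves a best set.

*Lemma 4.2:* Let $S$ be complete. Then:

1) $\preccurlyeq_S$ is a total preorder that refines Pareto dominance;
2) every $M$-optimal set of $X$ contains the first $M$ answers on $X$; and
3) $\preccurlyeq_S$ is 1-greedy, and the steady-state algorithm reaches an $M$-optimal set in at most $M|X|$ expected iterations.

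*Proof:* The transcripts are branches of an ordered tree and are compared lexicographically. Hence $\preccurlyeq_S$ is a total preorder.

Suppose $A$ weakly dominates $B$, but not conversely. Some nondominated point of $A$ is not in $B$, so the transcripts differ. At the first difference, $A$ contains a point that weakly dominates the answer of $B$. The answer of $A$ therefore ranks higher, which proves 1).

Let $p_1,\dots,p_N$ be the distinct answers on $X$, in order of first appearance. The *depth* of $A\subseteq X$ is the largest $i$ with $p_1,\dots,p_i\in A$. A set of depth $N$ has the transcript of $X$. A set of depth $i<N$ follows that transcript until $p_{i+1}$ first appears, and there gives a lower answer. Greater depth thus implies strict preference. The $M$-optimal sets are exactly those of depth $\min\{M,N\}$, which proves 2).

An $M$-element set of smaller depth $i$ contains a point other than $p_1,\dots,p_i$. Exchanging it for $p_{i+1}$ increases the depth. In the steady-state algorithm, the depth never decreases, and it increases whenever $p_{i+1}$ is drawn. This proves 3). ■

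It remains to find a scheme whose early answers approximate $X$ well. Our scheme first asks for the lexicographically largest point. It then runs one *block* for each $m=2,4,8,\dots$, consisting of the two stages described next.

Throughout, $Y$ is the set of answers so far. The *radius* $d(Y,X)$ never increases. As in the farthest-point rule of Gonzalez [6], maximizing $d(Y,y)$ reveals the current radius $R$ and a *farthest point* $x$ with $d(Y,x)=R$.

For the analysis of a block, put $\epsilon=\epsilon_m(X)$ and fix $O\in\Psi_m(X)$ with $d(O,X)=\epsilon$. Assign to every $y\in X$ a *center* $o(y)\in O$ with $d(o(y),y)\le\epsilon$. The scheme knows neither $O$ nor $\epsilon$.

### B. First Stage: Finding the Scale

The initial radius can be arbitrarily large compared with $\epsilon$, so repeated halving would need unboundedly many queries. We count progress on the centers instead. Call $o\in O$ *captured* if $d(Y,o)\le(n-1)\epsilon$. For $t\ge0$, let $z(x,t)$ be the answer to

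$$\text{maximize } y_1+\dots+y_n\quad\text{subject to } d(y,x)\le t.$$

*Lemma 4.3:* Suppose a round of queries starts with radius $R$ and farthest point $x$. Suppose it asks for $z=z(x,t)$, where $t+(n-1)\epsilon<R$. Then $o=o(z)$ satisfies $d(o,x)\le t+\epsilon$. If $d(o,x)\le t$, then $o$ is captured after the round and was not captured before it.

*Proof:* The first claim is the triangle inequality. If $d(o,x)\le t$, the coordinate sum of $o$ is at most that of $z$. Hence, for every $i$,

$$o_i-z_i\le\sum_{j\ne i}(z_j-o_j)\le(n-1)\epsilon.$$

Had $o$ been captured before the round, we would have $R\le(n-1)\epsilon+t$. ■

*Lemma 4.4:* Let $K=8$ for $n=2$ and $K=2(m+n)$ for $n\ge3$. The radius can be reduced to at most $K\epsilon$ with $O(m)$ queries for $n=2$ and $O(m^2)$ queries for $n\ge3$.

*Proof:* The case $n=2$ is treated in the Appendix. For $n\ge3$, run $m+1$ rounds. Each asks for a farthest point $x$, and then for $z(x,t)$ with $t=iR/(2m)$, $0\le i\le m$.

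Suppose the final radius exceeds $K\epsilon$. Then every round has $\epsilon<R/(2m)$ and $t+(n-1)\epsilon<R$. Two of its $m+1$ thresholds, say $t<t'$, give answers with the same center $o$. Now $d(o,x)\le t+\epsilon\le t'$, so Lemma 4.3, applied to $t'$, shows that $o$ is newly captured. This cannot happen $m+1$ times. ■

### C. Second Stage: Reaching the Factor $n-2$

The second stage rounds the objective vectors to a grid, as in [10]. It rests on the following lemma, which is proved in the Appendix.

*Lemma 4.5:* Fix $n\ge2$ and an integer $q\ge1$. For every $m\ge2$, there is a procedure that asks $O(m)$ queries if $n=2$ and $O(m^2\log^{2n-4}m)$ queries if $n\ge3$. On every problem $Z\subset\mathbb Z^n$ with $\epsilon_m(Z)\le q$, its answers form a set of error at most $(n-2)q$.

*Theorem 4.6:* For every $n\ge2$ and $0<\eta\le1$, there are a constant $\gamma$ and a total, 1-greedy refinement of Pareto dominance with the following property. For all $m\ge2$, it is $(n-2+\eta)$-competitive for $(m,M)$ whenever

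$$M\ge\begin{cases}\gamma m,&n=2,\\ \gamma m^2\log^{2n-3}m,&n\ge3.\end{cases}$$

The steady-state algorithm reaches an $M$-optimal set in at most $M|X|$ expected iterations. For fixed $n$ and $\eta$, two sets can be compared with polynomially many arithmetic and rounding operations.

*Proof:* Let $q=\lceil2/\eta\rceil$ and $L=(n-2)q+2$. A block consists of the queries of Lemma 4.4, followed by $\lceil L\ln(K/\eta)\rceil$ phases.

Each phase first determines the radius $R$, and ends if $R=0$. Otherwise, it puts $\delta=R/L$ and runs the procedure of Lemma 4.5 on

$$Z=\{\lfloor y/\delta\rfloor:y\in X\}.$$

A query about $Z$ becomes a query about $X$ by ranking the rounded vectors and breaking ties lexicographically.

If $R>(n-2+\eta)\epsilon$, then $\epsilon\le R/(n-2+2/q)=q\delta$. Since $q$ is an integer, the rounded centers show that $\epsilon_m(Z)\le q$. After the phase, the radius is therefore at most

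$$((n-2)q+1)\delta=(1-1/L)R.$$

If the radius exceeded $(n-2+\eta)\epsilon$ at the end of the block, this reduction would have occurred in every phase. The final radius would then be at most $K\epsilon\cdot\eta/K=\eta\epsilon$, a contradiction.

Given any $m\ge2$, consider the block for the power of two $m'\in[m,2m)$. We have $\epsilon_{m'}(X)\le\epsilon_m(X)$. The total number of queries up to the end of this block is $O(m)$ for $n=2$ and $O(m^2\log^{2n-3}m)$ otherwise.

On any set $A$, a block with $m\ge|A|$ has $\epsilon=0$ and ends with radius zero. The scheme is thus complete, and Lemma 4.2 gives all claims except the last.

To compare $A$ and $B$, run the scheme through the first block with $m\ge\max\{|A|,|B|\}$. If the transcripts still agree, the sets have the same nondominated points, and the transcripts agree forever. ■

Theorems 3.2 and 4.6 together answer the question of Section I.

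*Corollary 4.7:* Let $n\ge2$ and $m\ge2^{n-1}$. The infimum of all $\rho\ge0$ for which some set preference relation is $\rho$-competitive for $(m,M)$, with some finite $M$, equals $n-2$.

## V. Conclusion

Transitivity prevents a set-based optimizer from cycling. For the epsilon error, its price is unbounded when the population is as small as the benchmark set of $m\ge2$ solutions. With larger populations and $m\ge2^{n-1}$, the price tends to $n-2$. Requiring in addition a total order, refinement of Pareto dominance, and convergence by single exchanges does not raise this limit.

The constants in Theorem 4.6 are large, and we make no claim about practical performance. The problems in Theorem 3.2 use objective values with $O(M\log n)$ bits, so that theorem does not cover a precision fixed independently of $M$. It remains open whether a nearly linear population size suffices for $n\ge3$, and what the best factor is for $m<2^{n-1}$.

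## Appendix

*Proof of Lemma 4.4 for $n=2$:* Run $3m$ rounds. Each asks for a farthest point $x$, at radius $R$, and for $z(x,t)$ with $t\in\{0,R/4,R/2\}$. For $c\in\{1,2\}$ and every integer $|i|\le120$, it also maximizes $y_{3-c}$ subject to $y_c\ge x_c+iR/40$. After the round,

$$d(Y,y)\le R/40\qquad\text{for all }y\in X\text{ and }c\text{ with }|y_c-x_c|\le3R. \tag{3}$$

Suppose the final radius exceeds $8\epsilon$. At most $m$ rounds capture a new center. In any other round, Lemma 4.3 gives, for each of the three thresholds $t$, a center $o$ and a coordinate $c$ with $t<x_c-o_c\le t+\epsilon$.

Two thresholds share the same $c$. They yield values $u,v$ in $V_c=\{o_c:o\in O\}$ that lie within $R$ of $x_c$ and satisfy $|u-v|>R/8$. Add an edge $uv$ for this round to a multigraph on $V_c$.

We claim that every connected nonempty set of edges is a tree whose vertices lie within $2R$ of $x_c$, where $x$ and $R$ belong to its earliest edge. We use induction on the number of edges.

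Delete the earliest edge $uv$, and consider a connected component of the remaining edges. Let $x'$ and $R'\le R$ belong to its earliest edge. The component contains $u$ or $v$, so the induction hypothesis gives $|x'_c-x_c|\le2R'+R\le3R$. By (3), $R'\le R/40$.

The vertices of the component therefore span an interval of length at most $R/10$. They include only one of $u$ and $v$, and they lie within $2R$ of $x_c$. This proves the claim.

Both multigraphs are thus forests. There are at most $m+2(m-1)<3m$ rounds, a contradiction. ■

The next lemma is a standard dyadic device, used for online hitting sets in [4].

*Lemma A.1:* Let $W\subset\mathbb R$ have at most $2^{\lambda-1}$ elements. There are sets $\operatorname{up}(a)\subseteq W\cap[a,\infty)$ and $\operatorname{down}(b)\subseteq W\cap(-\infty,b]$, each with at most $\lambda$ elements, that intersect whenever $[a,b]$ meets $W$.

*Proof:* Sort $W$. For $0\le r<\lambda$, let $W_r$ contain the elements whose position is divisible by $2^r$. Let $\operatorname{up}(a)$ collect the minima of the nonempty sets $W_r\cap[a,\infty)$, and define $\operatorname{down}(b)$ by maxima in the same way. For the largest $r$ such that $W_r$ meets $[a,b]$, the intersection is a single element. It belongs to both sets. ■

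*Proof of Lemma 4.5:* Put $h=n-2$ and $D=hq$. In this proof, $Y$ contains only the answers of the procedure. Fix $O\in\Psi_m(Z)$ and centers with $d(o(y),y)\le q$.

Call a point *open* if $d(Y,y)>D$; initially all points are open. Each round first asks for the lexicographically largest open point $x$. If there is none, the procedure stops successfully. Open points form an upward closed set, so $x$ is nondominated in $Z$. In particular,

$$\text{every }o\in O\text{ satisfies }o_c\le x_c\text{ for some }c. \tag{4}$$

For $n=2$, no further queries are needed. By (4), we have $x_c\in\{o_c,\dots,o_c+q\}$ for $o=o(x)$ and some $c$. Distinct nondominated points in the plane differ in both coordinates, so $2m(q+1)$ rounds suffice.

*The procedure for $n\ge3$.* Run at most $T=2nm(D+1)$ epochs of $Q+1$ rounds each, where $Q=m(n+D)\lambda^h$. Here $\lambda$ is the least positive integer with

$$2^{\lambda-1}\ge n^2T\,\big(m(n+D)\lambda^h+1\big),$$

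so $\lambda=O(\log m)$. Every round records at most $n^2$ numbers. During an epoch, $W$ is the set of numbers recorded in earlier epochs, and Lemma A.1 is applied to this $W$.

After finding $x$, a round does the following for each $j\in\{2,\dots,n\}$. Let $c_1<\dots<c_h$ be the elements of $\{2,\dots,n\}\setminus\{j\}$, and let $J=\{j,c_1,\dots,c_{h-1}\}$.

1) Put $x^0=x$. For $1\le l<h$, obtain $x^l$ by maximizing $y_{c_l}$ subject to $d(y,x^{l-1})\le q$.
2) Record $x_j$ and the numbers $x^l_{c_l}+lq$ for $1\le l<h$.
3) For every tuple $(u_c)_{c\in J}$ with $u_c\in\operatorname{up}(x_c)\cup\{x_c\}$, ask the query

$$\text{maximize }y_{c_h}\quad\text{subject to } y_1\ge x_1-D\text{ and } y_c\ge u_c-D\text{ for }c\in J. \tag{5}$$

Step 1 iterates the covering step of the biobjective greedy algorithm [3], [7], [11]. The total number of queries is $O(TQ\lambda^h)=O(m^2\log^{2h}m)$. We show that the procedure stops before it completes all epochs.

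*Intervals of a round.* Let

$$C=\{o_c+i:\ o\in O,\ 1\le c\le n,\ i\in\{0,\dots,D\}\}.$$

A round has type I if $x_j\in C$ for some $j\ge2$; fix such a $j$. Otherwise it has type II, and we fix $j=2$. Consider the points $x^l$ for this $j$, and put $o=o(x^{h-1})$. Then $d(o,x^l)\le(h-l)q$, and in particular $d(o,x)\le D$.

By (4), some $c$ satisfies $o_c\le x_c\le o_c+D$, so that $x_c\in C$. In type II, this forces

$$o_1\le x_1\le o_1+D. \tag{6}$$

For $1\le l<h$, let $c=c_l$ and $g=o(x^{l-1})$. The point $g$ is feasible in the query for $x^l$, and $d(g,x)\le lq$. Hence

$$x_c\le g_c+lq\le x^l_c+lq\le o_c+D.$$

Put $I_c=[g_c+lq,\ o_c+D]$. In type I, also put $I_j=\{x_j\}$. Every interval $I_c$ so defined has endpoints in $C$, lies in $[x_c,o_c+D]$, and contains a number recorded in the round.

Call the round *fresh* if one of its intervals misses $W$. The points of $C$ and the open gaps between them form $2|C|-1<T$ pieces, and each $I_c$ is a union of pieces. After an epoch with a fresh round, $W$ meets a piece that it did not meet before. Thus fewer than $T$ epochs contain a fresh round.

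*Rounds that are not fresh.* In such a round, Lemma A.1 provides

$$u_c\in\operatorname{up}(x_c)\cap\operatorname{down}(o_c+D)$$

for every $c$ for which $I_c$ is defined. In type II, also put $u_2=x_2$. The round asks query (5) for this tuple, and $o$ is feasible for it.

Label the round by $(j,o,(u_c)_{c\in J})$ in type I, and by $(o,x_1,(u_c)_{c\in J\setminus\{2\}})$ in type II. By (6), the number of possible labels in one epoch is at most

$$(n-1)m\lambda^h+m(D+1)\lambda^{h-1}\le Q.$$

Suppose two rounds of an epoch have the same type and label. Let $x$ start the earlier round and $x'$ the later one. Let $y$ be the earlier round's answer to (5) for its tuple $u$. Since $x'$ was already open then, it is lexicographically at most $x$. We check every coordinate.

- For coordinate 1, we have $y_1\ge x_1-D\ge x'_1-D$.
- For coordinate $c_h$, we have $y_{c_h}\ge o_{c_h}\ge x'_{c_h}-D$.
- If $u_c$ is part of the label, then $u_c\in\operatorname{up}(x'_c)$, so $y_c\ge u_c-D\ge x'_c-D$.
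- In type II, coordinate 2 remains. There $x'_1=x_1$ implies $x'_2\le x_2$, so $y_2\ge x'_2-D$.

Hence $d(y,x')\le D$, although $x'$ was open in the later round. This contradiction shows that an epoch has at most $Q$ rounds that are not fresh.

Every completed epoch therefore contains a fresh round. Fewer than $T$ epochs can be completed, so the procedure stops with $d(Y,Z)\le D$. ■
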